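# A short proof of PAC learning PDFA from data streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic deterministic finite automata (PDFA) can be inferred from a stream by merging states with similar futures. Baumgartner and Verwer (2026) store these futures in Count-Min-Sketches, undo and redo their merges after each batch, and state that the result is a PAC learner in $L_1$ distance. We give a short, self-contained proof. One application of Hoeffding's inequality covers every test of the run, a count bounds the mass that the learned graph misses, and a balance equation for the observed counts bounds the error of the probabilities. The original description allows two ways of routing incoming strings. We prove the theorem for both, with a necessary correction to the stopping rule. One routing needs polynomially many samples, and we show that the other needs exponentially many.

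**Keywords:** Probabilistic automata, State merging, Count-Min-Sketch, PAC learning

## 1. Introduction

State machines are compact, readable models of systems that produce sequences of events. They are commonly learned by arranging observed traces in a prefix tree and merging nodes that behave alike. On a stream the whole tree cannot be kept. Baumgartner and Verwer (2026), hereafter BV, therefore grow a small part of it, summarize the future of each node in a sketch, and reconsider all merges after every batch.

Their main result (Theorem 10) says that, given bounds on the size, distinguishability and string length of the target $A$, this learner returns a hypothesis $H$ with $L_1(H,A)\le\epsilon$ with probability at least $1-\delta$. Their argument passes through nine supporting theorems and leaves the graph construction and the probability estimates to earlier papers. We prove the whole result from three observations.

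1. **Tests.** It suffices to control unmerged nodes. Cauchy–Schwarz then controls every sum of them, however the merges were chosen or undone.
2. **Graph.** An unresolved edge can receive only a bounded number of strings before it is resolved.
3. **Probabilities.** A string generated by the *hypothesis* visits each state, on average, at most as often as a sample string did. Weighting errors by these visits cancels the denominators of the estimates, so rare states need no separate treatment.

## 2. Related Work

The statistical test is that of Alergia (Carrasco and Oncina, 1994), and the red-blue framework is due to Lang et al. (1998). Ron et al. (1998) proved PAC bounds for distinguishable acyclic automata, and Clark and Thollard (2004) did so for general PDFA. Balle et al. (2012, 2014) treat streams, using sketches and permanent merges. Deb et al. (2024) analyze Count-Min-Sketch tests for acyclic models learned offline.

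The closest work, and the simplest complete proof we know, is that of Palmer and Goldberg (2007), on which BV rely. It uses concentration bounds in each round of the graph construction. A second analysis then relates the accuracy of each estimated probability to the usage of its transition. Theorems 4 and 5 replace these two parts and use no concentration bound. Palmer and Goldberg's sample size is independent of string length. Ours uses the length bound that BV's theorem takes as input.

Several of our ingredients are known. Lemma 2 is the point-query argument of Cormode and Muthukrishnan (2005), applied to the target distribution. Counting visits to unknown transitions and comparing two models step by step are familiar from reinforcement learning (Kearns and Singh, 2002). The balance of counts under relative-frequency estimation is classical for probabilistic grammars (Chaudhuri and Rao, 1983; Chi and Geman, 1998). Our contribution is their combination with the first observation above, and in particular the use of that balance for the $L_1$ bound.

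## 3. Background

A PDFA $A$ has an alphabet $\Sigma$, states $Q$, an initial state $q_0$ and transitions $\tau:Q\times\Sigma\to Q$. In state $q$ it draws a symbol from a distribution $\lambda(q,\cdot)$ on $\Sigma\cup\{\xi\}$. The final symbol $\xi$ ends the string and counts towards its length. Put $s=|\Sigma|+1$.

The *type* $\tau(u)$ of a word $u\in\Sigma^*$ is the state it reaches from $q_0$. We write $D_q(x)$ for the probability that a string generated from $q$ begins with $x$, and $L_1(H,A)=\sum_\sigma|H(\sigma)-A(\sigma)|$.

**Definition.** $A$ is an *$(n,\mu,L)$-target* if it has at most $n$ states, the expected length of a string from any state is at most $L$, and any two distinct states $p,q$ have a *witness* $x$ with $|D_p(x)-D_q(x)|\ge\mu$.

BV do not define $L$. We follow Clark and Thollard, and cover the weaker meaning, the mean length from $q_0$, after Theorem 6.

Besides elementary inequalities we use two standard facts.

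- A sum $S$ of $j$ independent $\{0,1\}$-valued variables satisfies $P(|S-\mathbb ES|>y)\le2e^{-2y^2/j}$ (Hoeffding, 1963).
- The least probability of disagreement over all couplings of two distributions is half their $L_1$ distance.

## 4. Methodology

We first state BV's learner precisely.

### 4.1 Merge heuristic

Nodes of the prefix tree are words. Each has a size and a sketch of $F$ tables with $d$ rows and $w$ columns. All nodes share hash functions $h_1,\dots,h_d$, drawn independently from a pairwise independent family. The *cells of a word* $x$ are $(|x|,j,h_j(x))$ for $1\le j\le d$. To *store* a string, a node increments its size and the cells of each prefix $x$ with $1\le|x|\le F$. Such a prefix has then been *observed*.

Merging adds sizes and sketches. For a set $U$ of nodes, let $n_U$ be its total size and $f_U(z)$ its total count in cell $z$ divided by $n_U$. The *retrieved frequency* of $x$ is the minimum of $f_U$ over the cells of $x$.

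The *CSS test* (BV, Algorithm 1) accepts $U,V$ if the retrieved frequencies of every observed word differ by at most

$$\frac{\kappa}{\sqrt{n_U}}+\frac{\kappa}{\sqrt{n_V}},\qquad\text{where }\kappa^2=\tfrac12\ln\tfrac2\alpha. \tag{1}$$

The *cell test* (BV, Section 6.5) applies this tolerance to $|f_U(z)-f_V(z)|$ for every cell $z$. We allow either test.

### 4.2 Streaming

A *graph* consists of a prefix-closed set of *red* nodes and an edge $(r,a)$ for each red $r$ and $a\in\Sigma$. An edge is either *open* or *closed*, and a closed edge points to a red node. The initial graph is the root with all its edges open.

A word *leads to* $r$ if reading it from the root along closed edges ends in $r$. The *pool* of $r$ consists of the nodes that lead to $r$. The pool of an open edge $(r,a)$ consists of the nodes $ua$ such that $u$ leads to $r$. Pools are the sets of nodes that merging and determinization fold together.

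An open edge is *blue* if its pool has size at least $t$. A *refinement* tests the pool of a blue edge $(r,a)$ against red pools and closes the edge:

- A *merge* points it to a red node that passes the test.
- A *promotion*, allowed if none passes, makes $ra$ red, creating this node if necessary, and points the edge to it.

The learner repeats steps 1 and 2 until it has read $m$ independent strings from $A$, where $B$ divides $m$. It then performs step 3.

1. **Read a batch of $B$ strings.** Each string walks from the root, and a node stores the unread remainder when the walk first enters it. A missing child is created if the current node is red or blue; otherwise the walk ends. It also ends at $\xi$. The red nodes are those of the last saved graph. Any other child of a red node is blue if its edge is closed or its size has reached $t$.

2. **Minimize.** Undo all refinements. Retry the previous refinements in order, testing each again. Then apply refinements until no edge is blue, and save the graph. Any selection rule is allowed, including BV's cosine score and their queue of failed refinements.

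3. **Estimate.** Run $k$ fresh strings through the final graph $G$, each up to and including $\xi$ or its first open edge. Let $c(r,a)$ count how often $a\in\Sigma\cup\{\xi\}$ is read at $r$, and put $c(r)=\sum_ac(r,a)$. The hypothesis $H$ is $G$ with probabilities $\hat\lambda(r,a)=c(r,a)/c(r)$. It stops after an open edge and at nodes with $c(r)=0$.

Step 3 spells out the estimation phase that BV leave to the literature. Representing a new state by the node $ra$ is our convention. Two further points need a decision.

**Routing.** In BV's Algorithm 2, the walks of step 1 follow the unmerged tree. We call this *tree routing*. In their analysis (Theorem 8), strings follow the merged hypothesis. That is, a walk uses closed edges of the saved graph as long as it can, and then continues down the tree. We call this *graph routing*. We treat both.

**Stopping.** BV also stop once the hypothesis has $n$ states, which can be too early. Consider the three-state target that emits $ab$ and then, with equal probability, stops or emits $c$ and starts over. With $B\ge2t$ and correct tests, the first batch yields three red nodes but leaves the edge $(ab,c)$ open, however large $B$ is. We therefore apply their rule with $n+1$: the learner skips to step 3 if $n+1$ red nodes appear.

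## 5. Analysis

### 5.1 PAC learning and the ideal run

Fix an $(n,\mu,L)$-target, $\epsilon,\delta\in(0,1)$ and any $B\ge1$. We choose

$$
\begin{gathered}
F=\lceil L/\mu\rceil,\qquad w=\lceil4/\mu\rceil,\qquad d=\lceil\log_2(4n^2/\delta)\rceil,\qquad N=ns^2,\qquad M=Fdw+n^2,\\
\kappa^2=\frac N2\ln\frac{8NMm}{\delta},\qquad t=\Big\lfloor\frac{64\kappa^2}{\mu^2}\Big\rfloor+1,\qquad \nu=\frac{\epsilon\delta}{16},\qquad k=\Big\lceil\frac{nsL}{16\nu^2}\Big\rceil.
\end{gathered}\tag{2}
$$

The *ideal run* uses the same strings and random choices as the learner, but an oracle answers its tests. The oracle accepts $(r,a)$ against $r'$ exactly when $\tau(ra)=\tau(r')$. We will show that the learner probably follows this run and that this run probably succeeds.

**Lemma 1.** *In the ideal run:*

*(a) the nodes of a pool share one type, and there are at most $n$ red nodes;*

*(b) each saved graph extends the previous one, and at most $N$ nodes are created;*

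*(c) every tested pool has size at least $t$.*

*Proof.* (a) A closed edge $(r,a)$ points to a node of type $\tau(ra)$. By induction on length, a word leading to $r$ has type $\tau(r)$. Each promotion adds a new type.

(b) By induction along the replay, each old refinement meets the same graph as before. Its edge is still blue because sizes never decrease, and the oracle repeats its answers. So the whole replay succeeds. Every node except the root is a child or grandchild of a red node, which gives at most $1+n|\Sigma|+n|\Sigma|^2\le N$ nodes.

(c) A promoted node inherits a blue pool, and red pools only grow during a minimization. The first blue pool of a minimization is a single node, and the root, which stores every string, is at least as large. ∎

### 5.2 Analysis of the sketches

Fix one witness $x$ for each pair of states, and name the states so that $D_p(x)\ge D_q(x)+\mu$. Collisions matter only at these words. Let $f_q(z)$ be the probability, given the hash functions, that storing a string from $q$ increments cell $z$.

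**Lemma 2.** *With probability at least $1-\delta/8$, every such triple $(p,q,x)$ satisfies $f_p(z)\ge D_p(x)$ for all cells $z$ of $x$, and $f_q(z)\le D_p(x)-\mu/2$ for some cell $z$ of $x$.*

*Proof.* Markov's inequality gives $\mu\le D_p(x)\le L/|x|$, so $|x|\le F$. The first claim is then immediate. For the cell $z$ of $x$ in row $j$,

$$f_q(z)-D_q(x)=\sum_{y\ne x,\ |y|=|x|}D_q(y)\,\mathbf 1[h_j(y)=h_j(x)].$$

This has mean at most $1/w\le\mu/4$, so it exceeds $\mu/2$ with probability at most $1/2$. It does so in all rows with probability at most $2^{-d}$, and there are at most $n^2/2$ pairs. ∎

### 5.3 Bounding the statistical tests

Pools depend on the data, so we apply concentration to single nodes only.

**Theorem 3.** *With probability at least $1-3\delta/8$, the learner's run is the ideal run.*

*Proof.* Fix hash functions as in Lemma 2, and number the nodes of the ideal run in order of creation. Whether a walk creates or enters a node $u$ depends only on earlier strings and on the symbols already walked. Given these, the remainder is distributed as a string from $\tau(u)$. Each string is stored in $u$ at most once. Hence, given the history up to its creation, $u$ stores independent strings from $\tau(u)$. Pad this sequence to length $m$ with independent draws.

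Consider the at most $M$ events "increments cell $z$" and "begins with the witness $x$". By Hoeffding's inequality, the count of one event among the first $j$ strings of one node deviates from its mean by more than $\kappa\sqrt{j/N}$ with probability at most $2e^{-2\kappa^2/N}=\delta/(4NMm)$. So, with probability at least $1-\delta/4$, this happens for no node, event or $j\le m$.

Assume this. By Cauchy–Schwarz, in *every* pool $U$ the frequency of each event differs from its probability by at most

$$\frac1{n_U}\sum_{u\in U}\kappa\sqrt{\frac{n_u}N}\le\frac\kappa{\sqrt{n_U}}. \tag{3}$$

Now let $U,V$ be pools tested in the ideal run.

If their types agree, so do their cell probabilities, collisions included. By (3), all cell frequencies agree to within (1), and hence so do their minima over the cells of any word. Both tests accept.

Otherwise let $U,V$ have types $p,q$ with witness $x$. Both sizes are at least $t$, so (3) is below $\mu/8$ and the tolerance (1) is below $\mu/4$. The word $x$ has been observed, since its frequency in $U$ exceeds $\mu-\mu/8$. By Lemma 2, $f_U>D_p(x)-\mu/8$ on all cells of $x$, while $f_V<D_p(x)-3\mu/8$ on one of them. Both tests reject.

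Thus the tests agree with the oracle throughout the ideal run, and the two runs coincide by induction on their steps. ∎

### 5.4 Bounds on the graph

Let $\rho(G)$ be the probability that a target string *leaves* $G$, meaning that it reaches an open edge when read along $G$. Put $C=ns(t+B)$ and define

$$\theta_0=1,\qquad T_i=\Big\lceil\frac C{\nu\theta_i^{\,n}}\Big\rceil,\qquad\theta_{i+1}=\frac\nu{2sLT_i}.$$

The $\theta_i$ decrease and the $T_i$ increase. Graph routing needs only $T_0$.

**Theorem 4.** *The final graph of the ideal run satisfies $\mathbb E\rho(G)\le2\nu$ if $m\ge T_0$ under graph routing, or if $m\ge T_{ns}$ under tree routing.*

*Proof.* A walk *hits* an open edge $(r,a)$ if it steps from $r$ to $ra$, which increments the size of $ra$. No saved graph has a blue edge, so this size is below $t$ at the start of every batch in which the edge is open. Each edge is therefore hit at most $t+B$ times in the entire run.

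Let $G_j\subseteq G$ be the saved graph when string $j$ arrives, and let $p_j$ be the probability, given the past, that this string hits an open edge. Then

$$\mathbb E\sum_{j\le m}p_j\le C. \tag{4}$$

*Graph routing.* Here $p_j=\rho(G_j)\ge\rho(G)$, so $\mathbb E\rho(G)\le C/m\le\nu$.

*Tree routing.* The target has fewer than $ns$ transitions, so for some $i<ns$ none has probability in $[\theta_{i+1},\theta_i)$. Call those below this interval *light* and the others *heavy*. A string uses a light transition with probability at most $Ls\theta_{i+1}=\nu/(2T_i)$. So, except with probability $\nu$, the first $T_i$ strings and an independent target string $\sigma$ use only heavy transitions.

Suppose this holds and $\sigma$ leaves $G$. For each $j\le T_i$, it also leaves $G_j$, through a heavy edge $(r,a)$. The closed edges of $G_j$ are heavy too: their pools were nonempty, so earlier strings used their transitions. As $|ra|\le n$, we get $p_j\ge D_{q_0}(ra)\ge\theta_i^{\,n}$. Thus $\sum_jp_j\ge T_i\theta_i^{\,n}\ge C/\nu$, which by (4) has probability at most $\nu$. Altogether $\mathbb E\rho(G)=P(\sigma\text{ leaves }G)\le2\nu$. ∎

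### 5.5 Bounds on the probabilities

It remains to analyze step 3. We measure errors along a string generated by $H$.

**Theorem 5.** *Given the final graph $G$ of the ideal run,*

$$\mathbb E\,L_1(H,A)\le2\rho(G)+\sqrt{nsL/k}.$$

*Proof.* Let $P(r,r')$ be the sum of $\hat\lambda(r,a)$ over the closed edges from $r$ to $r'$, and let $e$ be the indicator row vector of the root. The expected numbers of visits of $H$ to the red nodes form the vector $v=\sum_{j\ge0}eP^j$.

In the sample, each visit either starts a string or follows a closed edge. The row vector $c=(c(r))_r$ therefore satisfies $c=ke+cP$. Iterating gives $c\ge ke(I+P+\dots+P^j)$ for all $j$, so

$$v(r)\le c(r)/k. \tag{5}$$

Generate strings from $H$ and $A$ together, coupling each pair of symbols optimally, until the symbols differ or $H$ takes an open edge. Until then, $A$ is in $\tau(r)$ whenever $H$ is in $r$; write $\lambda(r,a)$ for $\lambda(\tau(r),a)$. A step at $r$ breaks the coupling with probability at most

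$$b(r)=\tfrac12\sum_a|\hat\lambda(r,a)-\lambda(r,a)|+\sum_{a:\,(r,a)\text{ open}}\hat\lambda(r,a).$$

If it never breaks, the strings are equal. With $Z_{r,a}=c(r,a)-\lambda(r,a)c(r)$, inequality (5) gives

$$L_1(H,A)\le2\sum_rv(r)b(r)\le\frac1k\sum_{r,a}|Z_{r,a}|+\frac2k\sum_{(r,a)\text{ open}}c(r,a). \tag{6}$$

The last sum counts the sample strings that leave $G$, so its mean is $k\rho(G)$.

Each visit to $r$ adds to $Z_{r,a}$ a term with conditional mean zero and conditional variance at most $\lambda(r,a)$. These increments are orthogonal. Truncating after finitely many symbols and applying Fatou's lemma gives $\mathbb EZ_{r,a}^2\le\lambda(r,a)\,\mathbb Ec(r)$. By Cauchy–Schwarz,

$$\sum_{r,a}\mathbb E|Z_{r,a}|\le\Big(ns\sum_r\mathbb Ec(r)\Big)^{1/2}\le\sqrt{nskL}.$$

Taking expectations in (6) completes the proof. ∎

We arrive at the main theorem.

**Theorem 6 (PAC bound).** *Let $A$ be an $(n,\mu,L)$-target, and let $n'\ge n$, $0<\mu'\le\mu$, $L'\ge L$, $\epsilon,\delta\in(0,1)$ and $B\ge1$. Run the learner on the primed inputs with the parameters (2), either test and either routing. There is an $m^*$, depending only on the inputs, such that for every multiple $m\ge m^*$ of $B$,*

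$$P\big(L_1(H,A)\le\epsilon\big)\ge1-\delta.$$

*Under graph routing, a sufficient total number of strings is, up to logarithmic factors,*

$$O\Big(\frac{n'^2s^3}{\mu'^2\epsilon\delta}+\frac{n'sB}{\epsilon\delta}+\frac{n'sL'}{\epsilon^2\delta^2}\Big).$$

*Proof.* $A$ is also an $(n',\mu',L')$-target, so we drop the primes. For fixed inputs, $C=O(\log m)$ and each $T_i$ is bounded by a polynomial in $C$. The hypothesis of Theorem 4 therefore holds for all large $m$. Under graph routing it reads $m\ge16ns(t+B)/(\epsilon\delta)$, which together with $k$ gives the stated number of strings.

By Theorems 4 and 5, the ideal run has expected error at most $4\nu+4\nu=\epsilon\delta/2$. Its error thus exceeds $\epsilon$ with probability at most $\delta/2$. By Theorem 3, the learner departs from it with probability at most $3\delta/8$. ∎

**Remark.** If $L$ bounds only the mean length from $q_0$, take $F=\lceil8mL/\delta\rceil$. Except with the remaining probability $\delta/8$, none of the $m$ strings is longer than $F$. The proof of Theorem 3 shows that each witness it uses occurs in one of these strings, so Lemma 2 is needed only for witnesses of length at most $F$. All other steps use only the mean length from $q_0$, and still $t=O(\log m)$. So Theorem 6 holds under this reading too.

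### 5.6 Efficiency of the PAC learner

BV call a learner efficient if its sample size and run-time are polynomial in $1/\epsilon$, $1/\delta$ and the complexity of the target. Graph routing with the cell test achieves this, with run-time measured in expectation, for any polynomial $B$ and polynomial-time selection rule. Indeed, there are at most $n+1$ red nodes, so each batch creates polynomially many nodes and performs polynomially many tests of $Fdw$ cells each.

For tree routing, no choice of parameters gives a polynomial bound.

**Theorem 7.** *For each $n\ge4$ there is an $(n,\frac12,n)$-target with $|\Sigma|=2n-2$ on which the following holds. Under tree routing with state bound $n$, and any values of the other parameters, $H$ gives probability zero to every target string with probability at least $1-mn2^{4-n}$.*

*Proof.* Take a chain of $n$ states. For $i<n$, state $i$ emits $a_i$ or $b_i$ with equal probability and moves to state $i+1$. State $n$ stops.

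The first node ending in $a_{n-2}$ or $b_{n-2}$ must be created by a walk, since a promotion needs a nonempty pool. At that moment its grandparent, of depth $n-4$, is red. At most $n$ nodes are red during a batch, so a given string passes through a red node of this depth with probability at most $n2^{4-n}$.

With the stated probability, then, no such node is created, and all edges labelled $a_{n-2}$ or $b_{n-2}$ stay open. The hypothesis stops after either letter, whereas every target string contains one of them followed by another letter. ∎

## 6. Discussion and conclusion

We have proved the PAC guarantee for BV's streaming learner, including its summed sketches, its Alergia tolerance and its undoing of merges. The proof holds for every batch size and selection rule, and it imports no earlier result on learning automata.

It also shows where the original description needs care. The size-based stopping rule must be given a bound above the number of target states, and a polynomial sample size requires routing strings through the merged graph. We have not optimized the bounds. The one for tree routing is much larger than the lower bound of Theorem 7, and the one for graph routing is polynomial in $1/\delta$, as BV's definition allows. Like BV's theorem, ours does not cover their MinHash variant.
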